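\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\newcommand{\R}{\mathbb{R}}

\title{Two Time-Periodic Barrier Functions Tolerate One Third of the Optimal Additive Model Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much model error a safety controller can tolerate, in the worst case, when it switches among a bounded number of smooth barrier functions. The plant is a second-order control-affine system with $n$ positions and inputs in a compact convex set. It is known through an estimate and a positive, input-independent bound on each component of the error, both locally Lipschitz, such as those computed from scarce data. Suppose that some causal controller keeps the state uniformly inside a compact safe set when the error bound is multiplied by a factor larger than three. We prove that two smooth time-periodic barrier functions and one hysteresis bit then keep it safe under the original bound. This holds in every dimension, with no controllability or transversality assumption. The constant is optimal: to retain a fraction $\theta>1/3$ of the largest tolerable error on all systems, at least $(3-1/\theta)n/2$ barrier functions are needed. Neither one function, nor any fixed number of time-independent functions, guarantees a positive fraction.
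\end{abstract}

\section{Introduction} \label{sec:intro}

A system that is learned while it runs is never known exactly. A few measurements and Lipschitz bounds yield only an interval enclosure of its dynamics \cite{djeumou}, and a safety certificate must hold throughout this enclosure. The usual certificate is a smooth barrier function. A single one may not exist, however, even for a known system that is easy to keep safe, because the input must lose its effect on the barrier somewhere.

This paper considers systems of the form
\begin{equation} \label{eq:system}
\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u,
\end{equation}
with $x_1,x_2\in\R^n$ and unknown $f$, $g$. Verginis, Djeumou, and Topcu \cite{source} deal with the loss of controllability in \eqref{eq:system} by switching, with hysteresis, among up to $2n+1$ nested barriers computed online. Their guarantee assumes transversality, and it assumes that the estimation error is small relative to the barriers that the online search returns. This leaves a basic question open. How accurate must a learned model be, and how many barriers does a given accuracy call for?

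We compare barrier certificates with the best possible controller. Multiply a given additive error bound by a factor $\kappa$. Let $\kappa^\star$ be the supremum of the factors that some causal controller can withstand, and $\kappa_N$ the supremum of those that $N$ smooth time-periodic barrier functions can certify (see Section~\ref{sec:pf}). The inputs lie in a compact convex set, and the error bound is positive and does not depend on the input. The contributions are as follows. Firstly, we prove that
\begin{equation} \label{eq:main}
\kappa^\star/3\le\kappa_2\le\kappa^\star
\end{equation}
for every such system. Two barriers are therefore enough once the data have made the model three times more accurate than the best controller needs it to be. Secondly, we prove that $1/3$ is a sharp threshold. For $N\le n$ there are linear systems with $\kappa^\star\ge(3-2N/n-\varepsilon)\kappa_N$, so any larger fraction requires a number of barriers that is linear in the dimension. Finally, we show that no positive fraction survives if we use one function, if we forbid time dependence, or if the error bound may depend on the input.

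The proof of \eqref{eq:main} starts from a certificate with many barriers and stores the index of the active one in the plant itself. Each index is assigned a family of thin bands that move along one velocity coordinate. Two feedback laws steer the state into any chosen band and hold it there against the model error. Inside a band, both laws imitate the input that belongs to its index.

The result is an existence theorem for a fixed enclosure. The construction uses fast oscillations. Its dwell time is positive, but we give no uniform bound on it, or on the derivatives of the barriers.

\textbf{Related Work:}
Control barrier functions and their robust versions are developed in \cite{ames,jankovic}, and safety filters that learn on the fly in \cite{source,ray,capone,inclusion}. The converse theorems of \cite{mestres} produce a single barrier from a locally Lipschitz safe feedback. Topological obstructions to such feedbacks and barriers are given in \cite{kvalheim,desa}.

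Hysteresis among several Lyapunov or barrier functions is the synergistic method of \cite{mayhew,marley}, whose switching rule we use. Unions of barrier sets are verified in \cite{jiang}. The general existence results for patchy feedbacks and Lyapunov functions \cite{ancona,goebel} use locally finite families with no bound on their size. Montgomery and Sanfelice \cite{montgomery} stabilize a point of a compact manifold with one bit when the vector field can be chosen freely. We know of no earlier result that bounds the number of barriers independently of the dimension while retaining a fixed fraction of the optimal robustness margin.

The passage from a strategy to finitely many barriers in Section~\ref{sec:families} is the extremal aiming argument of differential games \cite{krasovskii,cardaliaguet}, adapted to \eqref{eq:system}. The reduction to two feedback laws is in the spirit of Heymann's lemma \cite{heymann} and of controllability by two vector fields \cite{levitt}, and time-periodic feedback is a classical way around topological obstructions \cite{coron}. The idea of writing information into a disturbed plant appears in networked control \cite{sahai}.

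Section~\ref{sec:pf} states the problem, and Section~\ref{sec:families} relates barrier families to controllers. Section~\ref{sec:design} constructs the two barriers, Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation} \label{sec:pf}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for the Euclidean distance, $[u,u']$ for the segment between two vectors, and $\langle z\rangle$ for the distance from $z\in\R$ to the integers. Smooth means $C^\infty$. A function of $(t,x)$ is called periodic if it has period one in $t$, and compactness of sets of pairs $(t,x)$ is understood modulo this period. The derivative of $\varphi(t,x)$ along a motion with acceleration $v\in\R^n$ is
\[
L_v\varphi\coloneqq\partial_t\varphi+\nabla_{x_1}\varphi^\top x_2+\nabla_{x_2}\varphi^\top v .
\]

\subsection{Problem Setup}

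Consider \eqref{eq:system} with $u\in U\subset\R^m$. Let $\mathcal C,\mathbb V\subset\R^n$ be compact sets of admissible positions and velocities, and let $\mathcal O\coloneqq\textup{Int}(\mathcal C\times\mathbb V)$. Let $\mathcal X_0\subset\mathcal O$ be a nonempty compact set of initial states. We are given estimates $\hat f,\hat g$ and error bounds $\eta_1,\dots,\eta_n$, all defined on $\R^{2n}$. For $\kappa\ge0$, set
\begin{align*}
F(x,u)&\coloneqq\hat f(x)+\hat g(x)u,\\
\mathcal D(x)&\coloneqq\textstyle\prod_{i=1}^n[-\eta_i(x),\eta_i(x)],\\
\mathcal F_\kappa(x,u)&\coloneqq F(x,u)+\kappa\mathcal D(x).
\end{align*}

\begin{assumption} \label{ass:reg}
The set $U$ is nonempty, compact, and convex. The functions $f,g,\hat f,\hat g,\eta_i$ are locally Lipschitz, and $\eta_i>0$.
\end{assumption}

\begin{assumption} \label{ass:enclosure}
For all $x\in\mathcal C\times\mathbb V$ and $u\in U$, it holds that $f(x)+g(x)u\in\mathcal F_1(x,u)$.
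\end{assumption}

Assumption~\ref{ass:reg} is in force throughout. Assumption~\ref{ass:enclosure} serves only to transfer the results to the true plant. The algorithm of \cite{djeumou,source} turns a finite dataset into interval enclosures $\mathsf F\ni f$ and $\mathsf G\ni g$ with Lipschitz endpoints. One may take their midpoints as $\hat f,\hat g$. For $\eta_i$ one may take the largest half-width of $(\mathsf F+\mathsf Gu)_i$ over $u\in U$, plus any positive constant. Errors in both $f$ and $g$ are thus covered, and nothing is assumed about the rank of $g$ or $\hat g$.

The \emph{inclusion of level $\kappa$} is
\begin{equation} \label{eq:inclusion}
\dot x_1=x_2,\qquad \dot x_2\in\mathcal F_\kappa(x,u).
\end{equation}
Equivalently, $\dot x_2=F(x,u)+\kappa\,\textup{diag}(\eta(x))\,d$ for a measurable signal $d(t)\in[-1,1]^n$. A \emph{strategy} maps signals $d$ to measurable $U$-valued inputs in such a way that signals which agree almost everywhere on $[0,t]$ produce inputs which do so too. This includes sampled, hybrid, and dynamic controllers with well-defined closed loops, and even those that measure $d$.

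\begin{definition}
The level $\kappa$ is \emph{attainable} if there is a compact $\mathcal K\subset\mathcal O$ such that, from each point of $\mathcal X_0$, some strategy keeps the solution of \eqref{eq:inclusion} in $\mathcal K$ for all $t\ge0$ and all $d$.
\end{definition}

\begin{definition} \label{def:family}
Smooth periodic functions $h_1,\dots,h_N:\R\times\R^{2n}\to\R$, with maximum $\bar h\coloneqq\max_jh_j$, form a \emph{barrier family of level $\kappa$} if:
\begin{itemize}
\item[(B1)] $\bar h>0$ on $\R\times\mathcal X_0$;
\item[(B2)] $\sup\{\bar h(t,x):t\in\R,\ x\notin\mathcal K\}<0$ for some compact $\mathcal K\subset\mathcal O$;
\item[(B3)] whenever $h_j(t,x)=\bar h(t,x)=0$, some $u\in U$ satisfies $L_vh_j(t,x)>0$ for all $v\in\mathcal F_\kappa(x,u)$.
\end{itemize}
\end{definition}

Condition (B3) is the usual strict robust barrier inequality, imposed on each function only where it defines the boundary. Let $\kappa^\star$ be the supremum of the attainable levels, and $\kappa_N$ the supremum of the levels of barrier families with $N$ functions. The supremum of the empty set is taken to be zero.

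\begin{problem} \label{problem}
For a given $N$, find the largest $\theta$ such that $\kappa_N\ge\theta\kappa^\star$ for all systems and sets as above, in all dimensions.
\end{problem}

We show that the answer is $0$ for $N=1$ and $1/3$ for every $N\ge2$.

\section{Barrier Families for the Over-approximated Dynamics} \label{sec:families}

This section shows that barrier families of unrestricted size describe the attainable levels exactly, in the sense that $\sup_N\kappa_N=\kappa^\star$.

Given a barrier family, feedback laws $k_j$, and a gap $\gamma>0$, we use the following controller. The mode $j$ starts at an index that attains $\bar h$. It is reset to such an index whenever $\bar h-h_j$ reaches $\gamma$. The input is
\begin{equation} \label{eq:controller}
u=k_j(t,x)+\sigma(h_j(t,x))\big(u_{\textup n}(x)-k_j(t,x)\big).
\end{equation}
Here $u_{\textup n}$ is a locally Lipschitz nominal controller with values in $U$, and $\sigma:\R\to[0,1]$ is Lipschitz and vanishes on $(-\infty,\gamma]$. If $\sigma=1$ on $[2\gamma,\infty)$, the nominal input is left unchanged wherever $\bar h\ge3\gamma$. If $\sigma\equiv0$, the controller only switches among the $k_j$.

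\begin{lemma} \label{lem:feedback}
Let $h_1,\dots,h_N$ be a barrier family of level $\kappa$. There are smooth periodic $k_j:\R\times\R^{2n}\to U$, independent of time if the family is, such that, for all small $\gamma>0$,
\begin{equation} \label{eq:margin}
L_vh_j\ge\gamma\quad\text{for all }v\in\mathcal F_\kappa(x,k_j(t,x))
\end{equation}
whenever $-2\gamma\le h_j\le\bar h\le2\gamma$. Every solution of \eqref{eq:inclusion}, \eqref{eq:controller} from $\mathcal X_0$ remains in $\mathcal K$, and its switching times are separated by a positive constant. In particular, $\kappa$ is attainable.
\end{lemma}

\begin{proof}
The set $Z_j\coloneqq\{h_j=\bar h=0\}$ is compact. An input given by (B3) at one of its points also works nearby, and the inputs that work at a given point form a convex set. A partition of unity therefore gives $k_j$ with $L_vh_j>0$ on $Z_j$ for all $v\in\mathcal F_\kappa(x,k_j)$. By (B2), the sets $\{-2\gamma\le h_j\le\bar h\le2\gamma\}$ are compact for small $\gamma$, and they decrease to $Z_j$. This gives \eqref{eq:margin}.

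Along a solution, $\bar h\le h_j+\gamma$. Hence, if $0\le h_j\le\gamma$, then $u=k_j$ and $h_j$ increases by \eqref{eq:margin}. It also increases at each reset. Thus $h_j$ never falls below the smaller of $\gamma$ and its positive initial value, and $x\in\mathcal K$. Between two resets, $\bar h-h_j$ moves from $0$ to $\gamma$ at a bounded rate, which gives the dwell time. With a fixed rule for ties, the closed loop has a unique global solution for each $d$, and so defines a strategy.
\end{proof}

\begin{lemma} \label{lem:converse}
If $\kappa'$ is attainable and $0\le\kappa<\kappa'$, then there is a barrier family of level $\kappa$ that consists of finitely many time-independent quadratic functions.
\end{lemma}

\begin{proof}
For $p=(p_1,p_2)\in\R^{2n}$, let
\[
H_\kappa(x,p)\coloneqq p_1^\top x_2+\max_{u\in U}p_2^\top F(x,u)-\kappa\sum_i\eta_i(x)|p_{2,i}|.
\]
For a time-independent function $w$, the inequality in (B3) reads $H_\kappa(x,\nabla w)>0$.

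Let $\mathcal K'$ be the compact set for the level $\kappa'$. Let $S_0$ be the set of states from which some strategy keeps all solutions of that level in $\mathcal K'$, and let $S$ be its closure. Then $\mathcal X_0\subset S\subset\mathcal K'$. A solution generated by such a strategy stays in $S_0$, since the strategy can be continued from any time.

Suppose that a smooth $\varphi$ attains its minimum over $S$ at $y$, and let $p=\nabla\varphi(y)$. Take points $y_l\in S_0$ converging to $y$, and apply their strategies to the constant signal $d_i=-\textup{sign}(p_{2,i})$. The solutions satisfy $\varphi(x(t))\ge\varphi(y)$. Letting $l\to\infty$ gives $0\le tH_{\kappa'}(y,p)+o(t)$ as $t\downarrow0$. Hence
\begin{equation} \label{eq:aiming}
H_{\kappa'}(y,\nabla\varphi(y))\ge0 .
\end{equation}

Let $Q(e)\coloneqq\|e_1\|^2+\|e_1+e_2\|^2$. For small $\rho>0$, define
\[
w_y(x)\coloneqq\rho^2-Q(x-y),\qquad W_S\coloneqq\max_{y\in S}w_y .
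\]
The compact set $\mathcal K\coloneqq\{W_S\ge-\rho^2\}$ then lies in $\mathcal O$. Suppose that $w_y(x)=W_S(x)=0$, and put $e=x-y$ and $p=\nabla w_y(x)$. The point $y$ minimizes $Q(x-\cdot)$ over $S$, so \eqref{eq:aiming} gives $H_{\kappa'}(y,p)\ge0$. From $p_2=-2(e_1+e_2)$ and $p_1=p_2-2e_1$ we get
\[
p_1^\top e_2=2\|e_1\|^2-\tfrac12\|p_2\|^2,\qquad
\|e_1\|^2+\tfrac14\|p_2\|^2=\rho^2 .
\]
Let $c\coloneqq(\kappa'-\kappa)\min_i\min_S\eta_i>0$. By uniform continuity of $F$ and $\eta$, as $\rho\to0$,
\begin{align*}
H_\kappa(x,p)&\ge H_{\kappa'}(y,p)+p_1^\top e_2+(c-o(1))\|p_2\|\\
&\ge2\|e_1\|^2+(c-o(1))\|p_2\| .
\end{align*}
Fix $\rho$ so small that this is positive for all such $x,y$.

By compactness, there is $r\in(0,\rho^2)$ such that $H_\kappa(x,\nabla w_y(x))>0$ whenever $0\le w_y(x)\le W_S(x)\le r$. Choose a finite $Y\subset S$ with $\max_{y\in Y}w_y\ge W_S-r$ on $\mathcal K$. The functions $w_y$, $y\in Y$, then satisfy (B3). Their maximum is at least $\rho^2-r$ on $\mathcal X_0$ and less than $-\rho^2$ outside $\mathcal K$, which gives (B1) and (B2).
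\end{proof}

\section{Control Design and Safety Guarantees} \label{sec:design}

This section reduces a family of any size to two functions. Sections~\ref{sec:local} and~\ref{sec:global} construct two feedback laws that can imitate any one of finitely many given laws. Section~\ref{sec:two} derives the barriers, and Section~\ref{sec:tasks} treats arbitrary input commands.

Fix $\kappa>0$ and continuous feedback laws $u^1,\dots,u^A:\R^{2n}\to U$. Define
\[
\delta_a(x,v)\coloneqq\dist\big(v,\mathcal F_{3\kappa}(x,u^a(x))\big).
\]
This function is continuous, and convex in $v$. It vanishes when the acceleration $v$ could have been produced by $u^a$ with three times the error.

\begin{definition}
An \emph{$\varepsilon$-design} on $\mathcal N\subset\R^{2n}$ consists of smooth periodic functions $k_j:\R\times\R^{2n}\to U$ and $\chi_{a,j}:\R\times\R^{2n}\to\R$, for $j\in\{+,-\}$ and $a\in\{1,\dots,A\}$, such that
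\begin{equation} \label{eq:design}
L_v\chi_{a,j}(t,x)\ge\delta_a(x,v)-\varepsilon
\end{equation}
whenever $x\in\mathcal N$, $\chi_{a,j}(t,x)\ge\chi_{a,-j}(t,x)$, and $v\in\mathcal F_\kappa(x,k_j(t,x))$.
\end{definition}

The laws $k_\pm$ do not depend on $a$. If the functions $\chi_{a,j}$ are small, then \eqref{eq:design} forces $\delta_a$ to be small on average.

\subsection{Local Design} \label{sec:local}

The factor three arises as follows. To hold one coordinate in a moving band, we need two inputs whose acceleration intervals in that coordinate are disjoint. Their centers must be slightly more than two half-widths apart. The model error then adds a third half-width.

\begin{lemma} \label{lem:local}
For each $\bar x\in\R^{2n}$ and $\varepsilon>0$, there is an open neighborhood $\mathcal N$ of $\bar x$ with the following property. For every $\varepsilon'>0$, there is an $\varepsilon$-design on $\mathcal N$ with $|\chi_{a,j}|\le\varepsilon'$ everywhere.
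\end{lemma}

\begin{proof}
It suffices to construct $2\varepsilon$-designs.

\emph{Step 1: Pairs of inputs.} Let
\[
\rho\coloneqq\max_i\ \max_{u,u'\in U}\frac{F_i(\bar x,u)-F_i(\bar x,u')}{2\kappa\eta_i(\bar x)} .
\]
Then
\begin{equation} \label{eq:diam}
F(\bar x,u)-F(\bar x,u')\in2\rho\kappa\mathcal D(\bar x)\quad\text{for all }u,u'\in U.
\end{equation}
If $\rho\le1$, then $\mathcal F_\kappa(\bar x,u)\subset\mathcal F_{3\kappa}(\bar x,u^a(\bar x))$ for all $u$ and $a$. In that case any constant $k_\pm$ and $\chi_{a,j}=0$ work near $\bar x$.

Assume that $\rho>1$. Let the maximum be attained at the coordinate $i$, which is fixed from now on, and at $(u,u')=(u_+,u_-)$. For $\lambda\in(1/\rho,1)$, put
\[
u^a_\pm\coloneqq(1-\lambda)u^a(\bar x)+\lambda u_\pm .
\]
By \eqref{eq:diam}, $\mathcal F_\kappa(\bar x,u^a_\pm)\subset\mathcal F_{(1+2\lambda\rho)\kappa}(\bar x,u^a(\bar x))$. Fix $\lambda$ so close to $1/\rho$ that $\delta_a(\bar x,\cdot)<\varepsilon$ on these sets.

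The $i$th components of $\mathcal F_\kappa(\bar x,u^a_-)$ and $\mathcal F_\kappa(\bar x,u^a_+)$ are intervals of half-width $\kappa\eta_i(\bar x)$ whose centers are $2\lambda\rho\kappa\eta_i(\bar x)$ apart. They are disjoint, so we can choose a rational number $s_a$ strictly between them, with $s_1,\dots,s_A$ distinct. Note that $u_+$ maximizes $F_i(\bar x,\cdot)$ and $u_-$ minimizes it. Hence there are $c>0$ and a bounded open neighborhood $\mathcal N$ of $\bar x$ such that, for $x\in\mathcal N$ and $v\in\mathcal F_\kappa(x,u)$,
\begin{align}
\pm(v_i-s_a)&\ge c&&\text{if }u\in[u_\pm,u^a_\pm],\label{eq:sep}\\
\delta_a(x,v)&\le\varepsilon&&\text{if }u=u^a_\pm .\label{eq:close}
\end{align}
Let $M\ge1$ bound $|v_i-s_a|$ and $\delta_a(x,v)$ for all $a$, $x\in\mathcal N$, $u\in U$, and $v\in\mathcal F_\kappa(x,u)$.

\emph{Step 2: Moving bands.} Set $C\coloneqq1+M/c$ and choose $\omega>0$ such that
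\begin{equation} \label{eq:omega}
\sqrt\omega<\min\Big\{\frac{c}{8CAM},\ \frac1{1+4CA},\ \frac{\varepsilon}{4A^2M}\Big\}.
\end{equation}
In particular, $2\omega<\sqrt\omega<1/5$. Let $\phi:\R\to[0,1]$ be smooth with period one, equal to $1$ where $\langle z\rangle\le\omega$ and to $0$ where $\langle z\rangle\ge2\omega$.

Let $\nu_0$ be a common denominator of the $s_a$. Consider the set of $\tau\in\R$ such that $\langle(s_a-s_b)\tau\rangle\le2\sqrt\omega$ for some $a\ne b$. It is closed, has period $\nu_0$, and has density at most $4A^2\sqrt\omega$. Hence there is a smooth $\psi:\R\to[0,1]$ of period $\nu_0$ that equals $1$ on this set and has mean $\bar\psi\le\varepsilon/M$.

Let $\nu$ be a positive integer multiple of $\nu_0$. Writing $\psi$ for $\psi(\nu t)$, define
\begin{align}
z_a&\coloneqq\nu(x_{2,i}-s_at),\notag\\
k_\pm&\coloneqq u_\pm+(1-\psi)\sum_b\phi(z_b)(u^b_\pm-u_\pm).\label{eq:kpm}
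\end{align}
The laws $k_\pm$ are periodic because each $\nu s_b$ is an integer. If $\psi<1$, then
\begin{equation} \label{eq:apart}
\langle z_a-z_b\rangle>2\sqrt\omega>4\omega\quad\text{for all }a\ne b,
\end{equation}
so at most one $\phi(z_b)$ is nonzero. If $\psi=1$, then $k_\pm=u_\pm$. In both cases, $k_\pm=(1-\beta)u_\pm+\beta u^b_\pm$ for some $b$ and some $\beta\in[0,\phi(z_b)]$, so $k_\pm\in U$. Also, $k_\pm\in[u_\pm,u^b_\pm]$ for every $b$ with $\phi(z_b)>0$. For $x\in\mathcal N$ and $v\in\mathcal F_\kappa(x,k_\pm)$, it follows from \eqref{eq:sep} and the affine dependence on $u$ that, for all $a$ and $b$,
\begin{align}
\pm(v_i-s_a)&\ge c-(c+M)\sum_{b'\ne a}\phi(z_{b'}),\label{eq:own}\\
\pm\phi(z_b)(v_i-s_b)&\ge c\,\phi(z_b).\label{eq:other}
\end{align}

\emph{Step 3: Crossing the other bands.} We correct $z_a$ so that it can be driven in either direction everywhere. Let $\tilde\phi$ be smooth with period one and the same mean as $\phi$. We take it to vanish where $\langle z\rangle\ge\sqrt\omega$ and to satisfy $0\le\tilde\phi\le4\sqrt\omega$. This is possible because the mean of $\phi$ is at most $4\omega$. The function $\Phi(z)\coloneqq\int_{-1/2}^z(\phi-\tilde\phi)$ has period one, satisfies $|\Phi|\le4\omega$, and vanishes where $\langle z\rangle\ge\sqrt\omega$. Define
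\[
\zeta_a\coloneqq z_a+C\sum_{b\ne a}\Phi(z_b).
\]
We have $L_vz_b=\nu(v_i-s_b)$ and $Cc=c+M$. Therefore \eqref{eq:own}, \eqref{eq:other}, and \eqref{eq:omega} give
\begin{equation} \label{eq:phase}
\pm\nu^{-1}L_v\zeta_a\ge c-4CAM\sqrt\omega\ge c/2
\end{equation}
for $x\in\mathcal N$ and $v\in\mathcal F_\kappa(x,k_\pm)$. For the same $x$ and $v$, we claim that
\begin{equation} \label{eq:dock}
\langle\zeta_a\rangle\le\omega\quad\Longrightarrow\quad\delta_a(x,v)\le\varepsilon+M\psi .
\end{equation}
This is clear if $\psi=1$, so let $\psi<1$. We have $\langle z_a\rangle\le(1+4CA)\omega\le\sqrt\omega$, and \eqref{eq:apart} gives $\langle z_b\rangle>\sqrt\omega$ for $b\ne a$. Hence $\zeta_a=z_a$, $\phi(z_a)=1$, and $k_\pm=\psi u_\pm+(1-\psi)u^a_\pm$. The claim follows from \eqref{eq:close} and the convexity of $\delta_a$.

\emph{Step 4: The functions $\chi_{a,j}$.} With $\vartheta=2\pi\zeta$, let
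\[
\Lambda_\pm(\zeta)\coloneqq\cos\vartheta\mp\tfrac16\sin\vartheta\,(1-\cos\vartheta).
\]
We have $\Lambda_+\ge\Lambda_-$ exactly when $\sin\vartheta\le0$, and there
\[
\tfrac1{2\pi}\Lambda_+'=|\sin\vartheta|-\tfrac16(1-\cos\vartheta)(1+2\cos\vartheta).
\]
This is positive if $\cos\vartheta<-1/2$. Otherwise $1-\cos\vartheta\le\sqrt3|\sin\vartheta|$, and it is at least $(1-\sqrt3/2)|\sin\vartheta|$. Also, $\Lambda_-(\zeta)=\Lambda_+(-\zeta)$. Thus, on the set $\{\Lambda_\pm\ge\Lambda_\mp\}$, we have $\pm\Lambda_\pm'\ge0$, with equality only at the integers. Choose $\Gamma>0$ such that $\Gamma c|\Lambda'_\pm|/2\ge M$ on the part of this set where $\langle\zeta\rangle\ge\omega$.

Let $\Psi$ be a primitive of $\tau\mapsto\psi(\tau)-\bar\psi$. It has period $\nu_0$. Define
\[
\chi_{a,\pm}\coloneqq\nu^{-1}\big(\Gamma\Lambda_\pm(\zeta_a)+M\Psi(\nu t)\big).
\]
If $x\in\mathcal N$, $\chi_{a,j}\ge\chi_{a,-j}$, and $v\in\mathcal F_\kappa(x,k_j)$, then \eqref{eq:phase} yields
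\[
L_v\chi_{a,j}\ge\tfrac12\Gamma c|\Lambda_j'(\zeta_a)|+M\psi-\varepsilon .
\]
If $\langle\zeta_a\rangle\ge\omega$, the first term is at least $M\ge\delta_a$. Otherwise $M\psi\ge\delta_a-\varepsilon$ by \eqref{eq:dock}. In both cases, $L_v\chi_{a,j}\ge\delta_a-2\varepsilon$. Finally, $\mathcal N$, $\Gamma$, $M$, and $\Psi$ do not depend on $\nu$, so $|\chi_{a,j}|\le\varepsilon'$ for large $\nu$.
\end{proof}

\subsection{Global Design} \label{sec:global}

Local designs may use different coordinates, so they cannot simply be averaged. Instead, we let them take turns in time.

\begin{lemma} \label{lem:global}
For each compact $\mathcal K\subset\R^{2n}$ and $\varepsilon>0$, there is an $\varepsilon$-design on $\mathcal K$ with $|\chi_{a,j}|\le\varepsilon$ everywhere.
\end{lemma}

\begin{proof}
We prove the statement with $4\varepsilon$ in place of $\varepsilon$. Let $M\ge1$ bound all $\delta_a(x,v)$ for $x\in\mathcal K$ and $v\in\bigcup_{u\in U}\mathcal F_\kappa(x,u)$. All derivative estimates below are uniform over these pairs $(x,v)$.

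Cover $\mathcal K$ by neighborhoods $\mathcal N_1,\dots,\mathcal N_P$ from Lemma~\ref{lem:local}. Take smooth $\pi_\alpha\ge0$, compactly supported in $\mathcal N_\alpha$, whose sum is at most one everywhere and equals one on $\mathcal K$. Let $\Pi_\alpha\coloneqq\pi_1+\dots+\pi_\alpha$ and $\Pi_0\coloneqq0$. Let $r\coloneqq\varepsilon/(4PM)$, and let $S:\R\to[0,1]$ be smooth, zero on $(-\infty,r]$, and one on $[2r,\infty)$. For $\tau\in[0,1]$, define
\[
\mu_\alpha(\tau,x)\coloneqq S\big(\tau-\Pi_{\alpha-1}(x)\big)\,S\big(\Pi_\alpha(x)-\tau\big).
\]
These functions vanish near $\tau=0$ and $\tau=1$, so they extend smoothly and periodically. Their supports are compact and pairwise disjoint, and that of $\mu_\alpha$ lies in $\R\times\mathcal N_\alpha$. Their sum $\mu$ takes values in $[0,1]$. Its mean over $\tau$ satisfies $\bar\mu(x)\ge1-4Pr=1-\varepsilon/M$ on $\mathcal K$.

For a positive integer $\nu'$, let
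\[
\chi_0(t,x)\coloneqq\frac M{\nu'}\int_0^{\nu't}\big(\bar\mu(x)-\mu(\tau,x)\big)\,d\tau ,
\]
which is periodic. From now on, evaluate $\mu_\alpha$ and $\mu$ at $(\nu't,x)$. We have $L_v\chi_0=M(\bar\mu-\mu)+O(1/\nu')$. Fix $\nu'$ so large that $|\chi_0|\le\varepsilon$ and $L_v\chi_0\ge M(1-\mu)-2\varepsilon$.

Next, take $\varepsilon$-designs $(k^\alpha_j,\chi^\alpha_{a,j})$ on the sets $\mathcal N_\alpha$, with $\varepsilon'\le\varepsilon$ so small that $\varepsilon'\sum_\alpha|L_v\mu_\alpha|\le\varepsilon$. The supports are disjoint and $U$ is convex. Hence there are smooth periodic $U$-valued $k_j$ that equal $k^\alpha_j$ on the support of $\mu_\alpha$, for every $\alpha$. Set
\[
\chi_{a,j}\coloneqq\chi_0+\sum_\alpha\mu_\alpha\chi^\alpha_{a,j},
\]
so that $|\chi_{a,j}|\le2\varepsilon$. Suppose that $x\in\mathcal K$ and $\chi_{a,j}\ge\chi_{a,-j}$. At most one $\mu_\alpha$ is positive, and for that index $\chi^\alpha_{a,j}\ge\chi^\alpha_{a,-j}$ and $k_j=k_j^\alpha$. Thus, for $v\in\mathcal F_\kappa(x,k_j)$,
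\[
L_v\chi_{a,j}\ge M(1-\mu)-2\varepsilon+\mu(\delta_a-\varepsilon)-\varepsilon\ge\delta_a-4\varepsilon .\qedhere
\]
\end{proof}

\subsection{Two Barrier Functions} \label{sec:two}

The next theorem reduces a family to two functions while changing its maximum arbitrarily little.

\begin{theorem} \label{th:compress}
Let Assumption~\ref{ass:reg} hold, let $\kappa>0$, and let $w_1,\dots,w_A$ be a time-independent barrier family of level $3\kappa$. For every $\varepsilon>0$, there is a barrier family $h_+,h_-$ of level $\kappa$ such that
\[
\big|\max\{h_+,h_-\}-\max_aw_a\big|\le\varepsilon\quad\text{on }\R\times\R^{2n}.
\]
\end{theorem}

\begin{proof}
Write $W\coloneqq\max_aw_a$, and let $\mathcal K$ be as in (B2). Lemma~\ref{lem:feedback} provides time-independent laws $u^a$ and $\gamma\in(0,\varepsilon]$ such that
\begin{equation} \label{eq:wa}
L_{v'}w_a\ge\gamma\quad\text{for all }v'\in\mathcal F_{3\kappa}(x,u^a(x))
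\end{equation}
whenever $-2\gamma\le w_a\le W\le2\gamma$. We may assume that $W>3\gamma$ on $\mathcal X_0$ and $W<-3\gamma$ outside $\mathcal K$. Let $B\ge1$ bound all $\|\nabla_{x_2}w_a\|$ on $\mathcal K$. Apply Lemma~\ref{lem:global} to the laws $u^a$ with accuracy $\gamma/(2B)$, and put
\[
b_{a,j}\coloneqq w_a+B\chi_{a,j},\qquad\bar b\coloneqq\max_{a,j}b_{a,j}.
\]
Then $|\bar b-W|\le\gamma/2$.

Suppose that $b_{a,j}=\bar b=0$ at $(t,x)$. Then $-\gamma/2\le w_a\le W\le\gamma/2$, $x\in\mathcal K$, and $\chi_{a,j}\ge\chi_{a,-j}$. Let $v\in\mathcal F_\kappa(x,k_j)$. Applying \eqref{eq:wa} to the point $v'$ nearest to $v$ gives $L_vw_a\ge\gamma-B\delta_a(x,v)$. Together with \eqref{eq:design}, this yields $L_vb_{a,j}\ge\gamma/2$. By compactness, there is $r\in(0,\gamma)$ such that
\begin{equation} \label{eq:pieces}
L_vb_{a,j}\ge\gamma/4\quad\text{for all }v\in\mathcal F_\kappa(x,k_j)
\end{equation}
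whenever $-r\le b_{a,j}\le\bar b\le0$.

The input in \eqref{eq:pieces} depends on $j$ but not on $a$, so the functions with the same $j$ can be merged. For $\tau>0$, define
\[
h_j\coloneqq\tau\log\sum_a\exp(b_{a,j}/\tau).
\]
Then $\bar b\le\bar h\le\bar b+\tau\log A$. For small $\tau$ we obtain $|\bar h-W|\le\gamma$, which gives (B1), (B2), and the required approximation.

If $h_j=\bar h=0$, then $x\in\mathcal K$, $\bar b\le0$, and
\[
L_vh_j=\sum_ae^{b_{a,j}/\tau}L_vb_{a,j},\qquad\sum_ae^{b_{a,j}/\tau}=1 .
\]
The terms with $b_{a,j}\ge-r$ satisfy \eqref{eq:pieces}. The others have total weight at most $Ae^{-r/\tau}$, and their derivatives are bounded independently of $\tau$. For small $\tau$, (B3) therefore holds with $u=k_j(t,x)$.
\end{proof}

We can now state the main result.

\begin{theorem} \label{th:main}
Under Assumption~\ref{ass:reg}, there is a barrier family with two functions at every level $\kappa\in(0,\kappa^\star/3)$. Consequently, $\kappa^\star/3\le\kappa_2\le\kappa^\star$.
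\end{theorem}

\begin{proof}
Some level above $3\kappa$ is attainable. Lemma~\ref{lem:converse} gives a time-independent family of level $3\kappa$, and Theorem~\ref{th:compress} reduces it to two functions of level $\kappa$. The upper bound follows from Lemma~\ref{lem:feedback}.
\end{proof}

For the true plant, this gives an accuracy requirement that involves neither the dimension nor the barriers.

\begin{corollary} \label{cor:plant}
Let Assumptions~\ref{ass:reg} and~\ref{ass:enclosure} hold.
\begin{itemize}
\item[(a)] If $\kappa^\star>3$, then a controller \eqref{eq:controller} with two modes, constructed without knowledge of $f$ and $g$ beyond $\hat f,\hat g,\eta$, keeps all solutions of \eqref{eq:system} from $\mathcal X_0$ in a compact subset of $\mathcal O$. Its input lies in $U$ and its dwell time is positive.
\item[(b)] Suppose that the true plant can be kept safe against additive accelerations in $[-\Delta,\Delta]^n$, meaning that level one is attainable for the data $f$, $g$, and the constant bound $\Delta$. If $\eta_i<\Delta/4$ on $\mathcal C\times\mathbb V$ for all $i$, then $\kappa^\star>3$.
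\end{itemize}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{th:main} and Lemma~\ref{lem:feedback} with $\kappa=1$. Solutions of \eqref{eq:system} solve the inclusion of level one while they are in $\mathcal O$, so they never leave $\mathcal K$.

For (b), choose $\kappa>3$ and $\Delta'<\Delta$ with $(1+\kappa)\eta_i\le\Delta'$ on $\mathcal C\times\mathbb V$. Lemma~\ref{lem:converse}, applied to the true plant, gives a barrier family for the sets $f(x)+g(x)u+[-\Delta',\Delta']^n$. On $\mathcal O$ these sets contain $\mathcal F_\kappa(x,u)$. The family thus has level $\kappa$ for the estimate, and Lemma~\ref{lem:feedback} gives $\kappa^\star\ge\kappa$.
\end{proof}

\subsection{Arbitrary Input Commands} \label{sec:tasks}

The two feedback laws can also be chosen before the task is known. One binary input then reproduces the effect of any sampled controller, up to tripling the model error and adding a residual that is small on average.

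\begin{corollary}
Let Assumption~\ref{ass:reg} hold, let $\mathcal K$ be compact, and let $\kappa,\varepsilon,\tau>0$. There are smooth periodic $k_\pm:\R\times\R^{2n}\to U$ and a causal switching rule with the following property. Let $u^\ast(t)\in U$ be any piecewise constant command whose jumps are at least $\tau$ apart. Every solution of \eqref{eq:inclusion} with $u=k_{j(t)}(t,x)$ that stays in $\mathcal K$ on $[0,T]$ switches finitely often there and satisfies
\[
\int_0^T\dist\big(\dot x_2,\mathcal F_{3\kappa}(x,u^\ast)\big)\,dt\le\varepsilon(1+T).
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:global} with accuracy $\varepsilon_1$ to constant laws $u^a$ that form an $\varepsilon_1$-net of $U$. By compactness, there is $\gamma>0$ such that \eqref{eq:design} holds with $2\varepsilon_1$ whenever $\chi_{a,j}\ge\chi_{a,-j}-\gamma$. Let $u^a$ be a net point nearest to the current command, and flip $j$ whenever $\chi_{a,j}\le\chi_{a,-j}-\gamma$.

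On an interval of length $\ell$ on which the command is constant, the flips are finitely many and each one increases $\chi_{a,j}$. The integral of $\delta_a$ over this interval is therefore at most $2\varepsilon_1(1+\ell)$. There are at most $2+T/\tau$ such intervals. Replacing $u^a$ by $u^\ast$ changes the distance by at most $\varepsilon_1\max_{\mathcal K}\|\hat g\|$. The claim follows for small $\varepsilon_1$.
\end{proof}

\section{Optimality of the Guarantees} \label{sec:limits}

This section shows that the constant in Theorem~\ref{th:main} cannot be improved and that its restrictions are needed. The examples in Theorem~\ref{th:lower} and Propositions~\ref{prop:one} and~\ref{prop:clock} satisfy Assumptions~\ref{ass:reg} and~\ref{ass:enclosure} with $f=\hat f$ and $g=\hat g$.

\subsection{The Constant One Third}

Consider $n$ critically damped masses that share one unit of force. With $y=x_1$ and $\eta_i\equiv1/2$, the system is
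\begin{equation} \label{eq:masses}
\ddot y+2\dot y+y=u+\tfrac\kappa2d,\qquad U=\Big\{u\ge0:\sum_iu_i=1\Big\}.
\end{equation}
Let $\varrho(t)\coloneqq(1+t)e^{-t}$. The solution that starts at rest and has right-hand side $z(t)$ is
\begin{equation} \label{eq:kernel}
y(t)=\varrho(t)y(0)+\int_0^tse^{-s}z(t-s)\,ds ,
\end{equation}
and the kernel has mass $1-\varrho(t)$. Let $\mathbf 1\coloneqq(1,\dots,1)$. For $T>0$ and $c\in[-1/2,1)$, take
\begin{align*}
\mathcal X_0&=\{(y,0):\mathbf 1^\top y=n,\ \|y-\mathbf 1\|_\infty\le1/\varrho(T)\},\\
\mathcal C&=\{y\in[-R,R]^n:\max_iy_i\ge c\},\qquad\mathbb V=[-R,R]^n .
\end{align*}
Here $R$ is so large that all solutions from $\mathcal X_0$ of level at most three stay in $[-R+1,R-1]^{2n}$.

Every initial state has a coordinate with $y_i(0)\ge1$. Giving all the force to that mass keeps $y_i\ge1-\kappa/2$, by \eqref{eq:kernel}. Hence
\begin{equation} \label{eq:kstar}
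\kappa^\star\ge2(1-c).
\end{equation}

\begin{lemma} \label{lem:tie}
Let $z:[0,T]\times\R^{2n}\to\R^n$ be continuous. Suppose that all its components take values in one interval of length one, and that $\mathbf 1^\top z/n\le\bar z$. Then $\ddot y+2\dot y+y=z(t,x)$ has a solution from $\mathcal X_0$ with
\[
\max_iy_i(T)\le\bar z+\varrho(T)(1-\bar z).
\]
\end{lemma}

\begin{proof}
Given a continuous curve $x:[0,T]\to\R^{2n}$, let $b$ be the integral in \eqref{eq:kernel} at time $T$ for the forcing $z(t,x(t))$, and let $\bar b\coloneqq\mathbf 1^\top b/n$. Then $|b_i-\bar b|\le1$, so
\[
y(0)\coloneqq\mathbf 1-(b-\bar b\mathbf 1)/\varrho(T),\qquad\dot y(0)\coloneqq0
\]
is a point of $\mathcal X_0$. Map the curve $x$ to the solution $(y,\dot y)$ with this initial state and this forcing. The map is continuous, and its image is bounded and uniformly Lipschitz. By Schauder's theorem it has a fixed point. For this solution, $y(T)=(\varrho(T)+\bar b)\mathbf 1$, and $\bar b\le(1-\varrho(T))\bar z$.
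\end{proof}

The next bound applies to every rule for switching among $N$ continuous laws, whatever memory the rule uses.

\begin{theorem} \label{th:lower}
Let $1\le N\le n$ and $\varepsilon\in(0,1)$. There are $c$ and $T$ for which the system \eqref{eq:masses} has the following properties.
\begin{itemize}
\item[(a)] $\kappa^\star\ge3-2N/n-\varepsilon$.
\item[(b)] For any continuous $k_1,\dots,k_N:\R\times\R^{2n}\to U$, some trajectory from $\mathcal X_0$ leaves $\mathcal C$ and solves the inclusion of level one with $u=k_j(t,x)$ for all $j$ simultaneously. In particular, $\kappa_N\le1$.
\end{itemize}
Consequently, if $\theta\in(1/3,1]$ and $\kappa_N\ge\theta\kappa^\star$ for all systems with $n$ positions, then $N\ge(3-1/\theta)n/2$.
\end{theorem}

\begin{proof}
Let $\bar z\coloneqq N/n-1/2$ and $c\coloneqq\bar z+\varepsilon/2$, and choose $T$ with $\varrho(T)=\varepsilon/4$. Then \eqref{eq:kstar} is (a). For (b), define
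\[
z_i(t,x)\coloneqq\max_jk_{j,i}(t,x)-\tfrac12\in\big[-\tfrac12,\tfrac12\big].
\]
For all $i$ and $j$ we have $|z_i-k_{j,i}|\le1/2$. Thus $z$ is an admissible right-hand side of \eqref{eq:masses} at level one in every mode. Moreover, $\sum_i\max_jk_{j,i}\le N$, so $\mathbf 1^\top z/n\le\bar z$. Lemma~\ref{lem:tie} gives a trajectory with $\max_iy_i(T)\le\bar z+3\varepsilon/8<c$.

A family of $N$ functions with level at least one also has level one. The trajectory just constructed would then contradict Lemma~\ref{lem:feedback} with $\sigma\equiv0$. Hence $\kappa_N\le1$.

The last assertion is trivial for $N>n$. Otherwise (a) and (b) give $\theta(3-2N/n-\varepsilon)\le1$, and we let $\varepsilon\to0$.
\end{proof}

\begin{proposition} \label{prop:one}
There is a system with $\kappa^\star>0$ that has no barrier family with one function at any level.
\end{proposition}

\begin{proof}
Take $n=2$, $c=3/4$, and $\varrho(T)=1/4$, so that $\kappa^\star\ge1/2$. For any continuous law $k_1$, Lemma~\ref{lem:tie} with $z=k_1$ and $\bar z=1/2$ gives an undisturbed solution with $\max_iy_i(T)\le5/8<c$. Lemma~\ref{lem:feedback} then excludes a single barrier.
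\end{proof}

Since $\kappa_N$ is nondecreasing in $N$, Theorems~\ref{th:main} and~\ref{th:lower} and Proposition~\ref{prop:one} solve Problem~\ref{problem}.

\begin{remark}[Input-dependent bounds]
No constant fraction is possible if the error bound may depend on the input. Replace the right-hand side of \eqref{eq:masses} by $(I+\kappa\mathsf E)u$, where the interval matrix $\mathsf E$ has zero diagonal and $[-1,1]$ elsewhere. Giving all the force to mass $i$ keeps $y_i\ge1$ at every level, so any prescribed level is attainable for large $R$. At level one, the $i$th component of the right-hand side is $[2u_i-1,1]$. It contains $z_i\coloneqq\max_jk_{j,i}$ whenever $u$ is one of $k_1,\dots,k_N$. If $N/n<c<1$ and $T$ is large, Lemma~\ref{lem:tie} shows that no switching among $N$ continuous laws is safe at level one.
\end{remark}

\subsection{The Need for Time Dependence}

We use the following form of the Borsuk--Ulam theorem \cite[Sec.~4]{deimling}. If $O\subset\R^{N+1}$ is a bounded, symmetric, open neighborhood of the origin, then every continuous odd map $\partial O\to\R^N$ has a zero.

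\begin{proposition} \label{prop:clock}
For each $N$, there is a system with $\kappa^\star>0$ that has no time-independent barrier family with $N$ functions at any level.
\end{proposition}

\begin{proof}
Let the position be $q=(\Theta,r,y)\in\R^{N\times N}\times\R\times\R^N$. Let $U$ be the closed unit ball of $\R^N$, let $\eta_i\equiv1$, and consider
\[
\ddot q+2\dot q+q=\big(\sat_1\Theta,\ \sat_1r,\ \sat_4(2y)+\Theta u\big)+\kappa d ,
\]
where $\sat_l$ clips each component to $[-l,l]$. Let $\mathcal X_0$ consist of the states at rest with $q=(ee^\top,0,\beta e)$, $\|e\|=1$, and $\beta\in[0,1]$. Solutions from $\mathcal X_0$ of level at most one are uniformly bounded. Let $\mathbb V$ be a cube that contains their positions and velocities with a margin. Let $\mathcal C$ be the same cube with $\{r>3/4,\ \|y\|_\infty<3/2\}$ removed.

We first show that $\kappa^\star>0$. Apply $u=e$ up to a time $T$, and $u=0$ afterwards. Choose $i$ with $|e_i|\ge N^{-1/2}$. By symmetry, assume that $e_i>0$, and put $\xi\coloneqq y_i+\dot y_i$. For $\kappa=0$ and $t\le T$, the variables $\Theta$ and $r$ are constant, and
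\[
\dot y_i=\xi-y_i,\qquad\dot\xi=-\xi+\sat_4(2y_i)+e_i .
\]
This system is cooperative. Its solution dominates the one that starts at the origin with $e_i$ replaced by $N^{-1/2}$, and both components of the latter increase to $4+N^{-1/2}$. Hence there is a $T$, common to all initial states, with $y_i(T),\xi(T)\ge3$. For small $\kappa\in(0,1]$, Gronwall's inequality gives $y_i(T),\xi(T)\ge2$, and $|r|\le1/2$ on $[0,T]$. With $u=0$, the set $\{y_i\ge2,\ \xi\ge2\}$ is forward invariant at this level. Thus $\kappa$ is attainable.

Now suppose that a time-independent family with $N$ functions exists, and let $k_j(x)$ be the laws of Lemma~\ref{lem:feedback}. Consider the shell $1\le\|(p,s)\|\le2$ in $\R^N\times\R$. For $p\ne0$, let $X(p,s)$ be the state at rest with
\[
\Theta=\frac{pp^\top}{\|p\|^2},\qquad r=\|(p,s)\|-1,\qquad y=\frac{sp}{\|p\|^2}.
\]
Define $G_j(p,s)\coloneqq s+p^\top k_j(X(p,s))$ for $p\ne0$, and $G_j(0,s)\coloneqq s$. The map $G=(G_1,\dots,G_N)$ is continuous because $U$ is bounded. It is odd because $X$ is even.

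At a zero of $G$ we have $p\ne0$ and $\|y\|\le1$. The only possibly nonzero block of $F(X,k_j(X))$ is then $y+\Theta k_j=G_jp/\|p\|^2=0$. So $X$ is an equilibrium in every mode, and \eqref{eq:margin} forces $\bar h(X)\ne0$. The zeros of $G$ therefore split into disjoint compact symmetric sets $Z_+$ and $Z_-$, according to the sign of $\bar h(X)$. Zeros on the inner sphere lie in $Z_+$, since $X\in\mathcal X_0$ there. Zeros on the outer sphere lie in $Z_-$, since $X\notin\mathcal O$ there.

Let $O$ be the open $\varepsilon$-neighborhood of the union of $Z_+$ and the closed unit ball. For small $\varepsilon$, the boundary $\partial O$ lies in the shell and contains no zero of $G$. This contradicts the Borsuk--Ulam theorem.
\end{proof}

\section{Conclusion and Future Work} \label{sec:conclusion}

For second-order control-affine systems with compact convex input sets and positive, input-independent error bounds, two time-periodic barrier functions tolerate one third of the model error that the best causal controller tolerates. No number of barriers that is independent of the dimension guarantees more. For given $2\le N\le n$, our results place the worst-case fraction between $1/3$ and $1/(3-2N/n)$, and we have not determined its exact value. Other directions are the optimal constant for Euclidean error bounds and quantitative bounds on the oscillation frequency and the dwell time.

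\begin{thebibliography}{99}

\bibitem{djeumou} F. Djeumou, A. P. Vinod, E. Goubault, S. Putot, and U. Topcu, ``On-the-fly control of unknown smooth systems from limited data,'' in \emph{Proc. American Control Conf.}, 2021.

\bibitem{source} C. K. Verginis, F. Djeumou, and U. Topcu, ``Safety-constrained learning and control using scarce data and reciprocal barriers,'' arXiv:2105.06526, 2021.

\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{jankovic} M. Jankovic, ``Robust control barrier functions for constrained stabilization of nonlinear systems,'' \emph{Automatica}, vol. 96, 2018.

\bibitem{ray} R. Ray, Y. Nakahira, and S. Kar, ``Sample-optimal zero-violation safety for continuous control,'' arXiv:2403.06045, 2024.

\bibitem{capone} A. Capone \emph{et al.}, ``Learning safe control via on-the-fly bandit exploration,'' arXiv:2506.10279, 2025.

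\bibitem{inclusion} ``Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning,'' arXiv:2612.28358, 2026.

\bibitem{mestres} P. Mestres and J. Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823, 2024.

\bibitem{kvalheim} M. D. Kvalheim and D. E. Koditschek, ``Necessary conditions for feedback stabilization and safety,'' \emph{J. Geom. Mech.}, vol. 14, 2022.

\bibitem{desa} M. de Sa and A. D. Ames, ``Topological obstructions to the existence of control barrier functions,'' arXiv:2603.18422, 2026.

\bibitem{mayhew} C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, ``Further results on synergistic Lyapunov functions and hybrid feedback design through backstepping,'' in \emph{Proc. IEEE CDC-ECC}, 2011; arXiv:2009.03815.

\bibitem{marley} M. Marley, R. Skjetne, and A. R. Teel, ``Synergistic control barrier functions with application to obstacle avoidance for nonholonomic vehicles,'' in \emph{Proc. American Control Conf.}, 2021.

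\bibitem{jiang} C. Jiang and A. Clark, ``Verification framework for the union of control barrier functions,'' arXiv:2606.07892, 2026.

\bibitem{ancona} F. Ancona and A. Bressan, ``Patchy vector fields and asymptotic stabilization,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 4, 1999.

\bibitem{goebel} R. Goebel, C. Prieur, and A. R. Teel, ``Smooth patchy control Lyapunov functions,'' \emph{Automatica}, vol. 45, 2009.

\bibitem{montgomery} R. Montgomery and R. Sanfelice, ``Hybrid control, Morse theory and Ivan Kupka,'' NSF Public Access Repository, no. 10594194.

\bibitem{krasovskii} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{cardaliaguet} P. Cardaliaguet, ``A differential game with two players and one target,'' \emph{SIAM J. Control Optim.}, vol. 34, 1996.

\bibitem{heymann} M. Heymann, ``Comments on `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.

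\bibitem{levitt} N. Levitt and H. J. Sussmann, ``On controllability by means of two vector fields,'' \emph{SIAM J. Control}, vol. 13, 1975.

\bibitem{coron} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol. 5, 1992.

\bibitem{sahai} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

\bibitem{deimling} K. Deimling, \emph{Nonlinear Functional Analysis}. Springer, 1985.

\end{thebibliography}

\end{document}
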